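\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rh}{\rho_{\rm HB}}
\newcommand{\rs}{\rho_{\rm sp}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{An Elementary Proof of the Exact Heavy-Ball Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Pasechnyuk-Vilensky and Tak\'a\v c found the exact worst-case rate of the
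heavy-ball method with Polyak's tuning on smooth strongly convex functions.
Their proof is computer-assisted. We give a shorter proof of the full
theorem that can be checked by hand. It covers the four algebraic regimes,
the matching bounds at every horizon, the example in dimension five, and
the constant $1/\sqrt5$ in dimension three. The upper bound comes from one
application of Parseval's identity at the exact rate. Linear recurrences
settle the infinitely many interpolation inequalities. A critically damped
coordinate starts the extremal trajectories from rest.
\end{abstract}

\section{Introduction}

Polyak's tuning of the heavy-ball method is optimal on quadratics. On other
smooth strongly convex functions it can be slower, and it can diverge. The
exact loss was determined in~\cite{PT}. We prove that result again, using
cyclic monotonicity, linear recurrences and polynomials of low degree.

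\paragraph{Problem setting}
Fix $0<\mu<L$ and put $\kappa=L/\mu$. The class $\cF(\R^d)$ consists of the
$\mu$-strongly convex functions on $\R^d$ whose gradient is $L$-Lipschitz.
Polyak's method~\cite{Polyak}, started from rest, is
\begin{equation}\label{eq:hb}
 x_{k+1}=x_k-\alpha\nabla f(x_k)+q^2(x_k-x_{k-1}),\qquad x_{-1}=x_0,
\end{equation}
where $\alpha=4/(\sqrt L+\sqrt\mu)^2$ and
$q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. With $x^\star$ the minimizer of $f$,
the worst relative errors after $N$ steps are
\[
 W_N^{(d)}=\sup_{f\in\cF(\R^d),\ x_0\ne x^\star}
 \frac{\norm{x_N-x^\star}}{\norm{x_0-x^\star}},\qquad
 W_N=\sup_dW_N^{(d)}.
\]

\paragraph{Previous results}
An example on which \eqref{eq:hb} fails to converge is due to Lessard,
Recht and Packard~\cite{LRP}. The threshold $\kappa=9+4\sqrt5$ is due to
Badithela and Seiler~\cite{BS}. Goujaud, Taylor and Dieuleveut~\cite{GTD}
used planar cycles to rule out acceleration for every constant tuning.

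Pasechnyuk-Vilensky and Tak\'a\v c~\cite[Theorems~2.1 and~2.8]{PT}
determined $W_N$ up to constant factors for every $\kappa$. Their proof has
three substantial parts. The upper bound first obtains each rate above the
true one by separation and a block-energy estimate. It then reaches the
true rate through a limiting functional on Gram windows and a contraction
near its kernel. The classification follows two algebraic branches by
interval arithmetic, on $4000$ parameter slabs each, and certifies the
signs of many individual slacks. The constant $1/\sqrt5$ rests on $44$ sign
checks by resultants and Sturm sequences.

The same authors extended the spectral description of the rate to
stationary linear methods~\cite{PT2}. Pokutta and Stellato~\cite{PS}
obtained such a description for Nesterov's method, and Hernanz~\cite{Her}
found the best heavy-ball tuning as $\kappa\to\infty$. We know of no second
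proof of the theorem of~\cite{PT}.

\paragraph{Main results}
Theorems~\ref{thm:rate} and~\ref{thm:class} are the two statements
of~\cite{PT} just cited. Our contribution is a replacement for each of the
three parts of their proof. Proposition~\ref{prop:upper} turns a
nonnegative certificate directly into a bound at the exact rate, without
separation, perturbation or a passage to the limit.
Lemma~\ref{lem:two} derives all interpolation inequalities of both
two-frequency families from three of them. Proposition~\ref{prop:rest}
starts a trajectory from rest by means of a coordinate that never returns
to its initial sign. This leaves enough room to obtain $1/\sqrt5$ from the
Cauchy--Schwarz inequality. No result of~\cite{PT} is used. The second part
of that paper, on general tunings, is not treated here.

\paragraph{Methods and relation to control theory}
Several ideas are taken from~\cite{PT}: sums of rotating waves, the four
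families and their active lags, the spiral and its certificate, the
monotonicity in Lemma~\ref{lem:compare}, the averaging argument in
Lemma~\ref{lem:waves}, and the use of one extra coordinate. We write the
interpolation conditions of~\cite{THG} as cyclic
monotonicity~\cite[\S24]{Rock} and sum them over cycles of consecutive
iterates, as is done in~\cite{PS}.

Expressed in increments, such a sum is a causal convolution, and it stays
nonnegative after truncation. It is thus a hard integral quadratic
constraint of Zames--Falb type~\cite{ZF,MR,LRP}. A nonnegative Toeplitz form
with a nonzero polynomial symbol controls its last variable, even if the
symbol has zeros. This classical fact from Szeg\H o's theory~\cite{GS} is
the reason no strict inequality is needed. Beyond calculus we use only
Moreau's characterization of proximal maps and the Fej\'er--Riesz theorem.

\section{Polyak's tuning}

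We state the rate first. We then define the two objects that bound it from
below and above, list the parameters at which both exist, and derive the
bounds.

\subsection{Exact worst-case rate}

Let $u_*$ be the piecewise algebraic function of Theorem~\ref{thm:class}.
Let $\rs$ be the positive root of
\[
 \rho^2(\rho^2+1)-2q\rho(\rho^2-\rho+1)-q^2(\rho^2+1)=0.
\]
For $\rho=e^t$ this equation reads $\sinh(t-\log q)+1/(2\cosh t)=1$. The
left side increases from $-\infty$ to $\infty$, so the root exists and is
unique.

\begin{theorem}[Exact rate and realization]\label{thm:rate}
For every $\kappa>1$ the equation
\begin{equation}\label{eq:prescription}
 t-\arsinh u_*(\cosh t)=\log q
\end{equation}
has exactly one solution $T$; its left side is continuous and strictly
increasing. Put $\rh=e^T$. There are $0<c_\kappa\le C_\kappa<\infty$ with
\[
 c_\kappa\rh^N\le W_N^{(5)}\le W_N\le C_\kappa\rh^N\qquad(N\ge0).
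\]
In particular, $W_N^{1/N}$ and $(W_N^{(5)})^{1/N}$ converge to $\rh$. A
single function in $\cF(\R^5)$ and a single initial point give the lower
bound for all $N$. There are also $f\in\cF(\R^3)$ and $x_0\ne x^\star$ with
\begin{equation}\label{eq:sqrt5}
 \norm{x_N-x^\star}\ge\frac{\rs^N}{\sqrt5}\norm{x_0-x^\star}\qquad(N\ge0).
\end{equation}
\end{theorem}
Subsection~\ref{sec:bounds} contains the proof, apart from the constant in
\eqref{eq:sqrt5}, which is computed in Appendix~\ref{app:sqrt5}.

\subsection{Spectra and certificates}

Fix $G\ge1$ and $u>0$. Throughout, $H=2G$, $c=\cos\omega$ and
$s=\sin\omega$ with $0\le\omega\le\pi$, and $T_n,U_n$ are the Chebyshev
polynomials. For $n\in\Z$ put $g_n(c)=\Rea[(s+iu)^2e^{in\omega}]$. These
are polynomials in $c$:
\[
 g:=g_0=1-c^2-u^2,\qquad g_{\pm1}=cg\mp2us^2,\qquad
 g_{n+1}+g_{n-1}=2cg_n.
\]
For $n\ge1$ put
\[
 K_n(z)=\sum_{j=0}^{n-1}U_{n-1-j}(G)z^j,\qquad
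 Q_n(c)=\Rea\bigl[(u-is)^2K_n(e^{i\omega})\bigr]
 =-\sum_{j=0}^{n-1}U_{n-1-j}(G)g_j(c).
\]
The \emph{slacks} of a finite positive measure $\nu$ on $[-1,1]$ are
defined by
\begin{equation}\label{eq:slack}
 S_{-1}=S_0=0,\qquad S_{n+1}-HS_n+S_{n-1}=\int g_n\,d\nu\quad(n\in\Z).
\end{equation}
Solving forward gives $S_n=-\int Q_n\,d\nu$ for $n\ge1$.

\begin{definition}[Extremal parameters]
A \emph{feasible spectrum} is a nonzero positive measure with finite
support in $(-1,1)$ and $S_n\ge0$ for all $n\in\Z$. A \emph{certificate} is
a finite sum $Q=\sum\lambda_nQ_n$, with $\lambda_n\ge0$ not all zero, that
is nonnegative on $[-1,1]$. The pair $(G,u)$ is \emph{extremal} if it
admits both.
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
We have $Q_n(\pm1)>0$, and $\partial_uQ_n>0$ on $[-1,1]$. Suppose that
$\sum\lambda_nQ_n$ is a certificate at $(G,u)$, and that at $(G,u')$ some
$\nu\ne0$ has $S_n\ge0$ whenever $\lambda_n>0$. Then $u'\le u$. In
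particular, each $G$ has at most one extremal $u$.
\end{lemma}
\begin{proof}
The Chebyshev recurrence gives
\[
 (H-2c)K_n(e^{i\omega})=(G-c)U_{n-1}(G)+T_n(G)-\cos n\omega
 +i\bigl(sU_{n-1}(G)-\sin n\omega\bigr).
\]
Since $T_n(G)\ge1$ and $U_{n-1}(G)\ge n$, we get $\Rea K_n\ge n/2$ and
$\Ima K_n\ge0$; the case $G=c=1$ follows by continuity. The first claims
follow from $Q_n=(u^2-s^2)\Rea K_n+2us\Ima K_n$. If $u'>u$, then
$\sum\lambda_nQ_n>0$ at $(G,u')$, so $\sum\lambda_nS_n<0$.
\end{proof}

\subsection{Spectral classification}

Only $Q_2,Q_3,Q_5$ will be needed. A convenient basis of their span is
\[
 A=2us^2-(c+H)g,\qquad B=\tfrac12(g-g_2)=s^2\bigl(1-(c-u)^2\bigr),
 \qquad C=RP,
\]
where $R=(2c+G)^2+3(G^2-1)$ and $P=-g_2=2B-g$. Indeed, the recurrence for
$g_n$ gives $Q_2=A$, $Q_3=HA+2B$ and $Q_5=(H^3-3H)A+C$. Hence
\begin{equation}\label{eq:Q}
 Q=B+wA+\lambda C
\end{equation}
is a certificate provided that
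\begin{equation}\label{eq:cone}
 \lambda\ge0,\qquad w\ge G+(H^3-3H)\lambda,\qquad Q\ge0\ \text{on }[-1,1].
\end{equation}
Let $G_W=(1+\sqrt3)/2$, and let $G_1\approx1.0333$ be the root of
$32G^3-36G^2+4G-1$ in $[1,\infty)$. Put
\begin{equation}\label{eq:theta}
 \Delta=H-\sqrt{H^2-1},\qquad\theta=\sqrt{2+\Delta^2}-1,\qquad
 u_2(G)=\frac{\theta^2}{(1+\theta)\Delta}.
\end{equation}
Let $G_a\approx1.0236$ be the value of $G$ for which $\theta$ is the root
in $(0.438,0.439)$ of
\[
 \mathcal N(\theta)=25\theta^6-7\theta^5-44\theta^4+25\theta^3+5\theta^2-8\theta+2.
\]

\begin{theorem}[The four families]\label{thm:class}
Every $G\ge1$ has an extremal value $u_*(G)\in[\frac12,1)$, with a feasible
spectrum of at most two atoms. The function $u_*$ is continuous, and
\[
 u_*(G)=\begin{cases}
 u_5(G),&1\le G\le G_a,\\
 u_2(G),&G_a\le G\le G_1,\\
 1-1/(2G),&G_1\le G\le G_W,\\
 u_1(G),&G\ge G_W.
 \end{cases}
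\]
Here $u_1$ is the value of $u$ on the analytic branch of
$Q_3(x)=Q_3'(x)=0$ with $(u,x)\to(1,0)$ as $G\to\infty$. With $Q$ as in
\eqref{eq:Q}, $u_5$ is the value of $u$ on the analytic branch of solutions
$(u,x,y,m,w,\lambda)$ of
\begin{equation}\label{eq:contact}
 A(x)+mA(y)=C(x)+mC(y)=0,\qquad Q(x)=Q'(x)=Q(y)=Q'(y)=0
\end{equation}
that starts at $G=1$ with $u=\frac12$, $x=-\frac12$, $m=0$,
$\frac18<y<\frac38$ and $0<\lambda<\frac1{20}$.
\end{theorem}
Appendix~\ref{app:class} proves this theorem and matches its description
with the one in~\cite{PT}.

\subsection{Finite-horizon bounds}\label{sec:bounds}

For $q>0$ and a sequence $(x_k)_{k\ge-1}$ in $\R^d$, split $x_k=p_k+r_k$ by
\begin{equation}\label{eq:pr}
 4q\,p_k=x_{k+1}+2qx_k+q^2x_{k-1},\qquad
 4q\,r_k=-(x_{k+1}-2qx_k+q^2x_{k-1})\qquad(k\ge0).
\end{equation}
Add an index $\star$ with $p_\star=r_\star=0$. Call the sequence
\emph{admissible} if there are real numbers $\phi_i$ with
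\[
 D(i,j):=\phi_j-\phi_i-\ip{p_i}{r_j-r_i}\ge0
 \qquad(i,j\in\{\star,0,1,\dots\}).
\]

\begin{lemma}[Interpolation]\label{lem:interp}
For Polyak's $q$, a sequence with $x_{-1}=x_0$ is admissible if and only if
it is a trajectory of \eqref{eq:hb} for some $f\in\cF(\R^d)$ with
$x^\star=0$.
\end{lemma}
\begin{proof}
Put $r(x)=(\nabla f(x)-\mu x)/(L-\mu)$. Since $\alpha\mu=(1-q)^2$ and
$\alpha(L-\mu)=4q$, the iteration says that $r(x_k)=r_k$. Membership in
$\cF$ says that $r$ is the $1$-Lipschitz gradient of a convex function. By
Moreau's theorem~\cite{Moreau}, these maps are exactly the proximal maps:
for some closed proper convex $\phi$, $r(x)$ is the unique solution of
$x-r\in\partial\phi(r)$. Given $f$, take $\phi_i=\phi(r_i)$. Conversely,
given the $\phi_i$, the function
$\phi(r)=\sup_i\{\phi_i+\ip{p_i}{r-r_i}\}$ has $p_i\in\partial\phi(r_i)$
for every $i$.
\end{proof}

In the next three statements $q>0$ and $t>\log q$ are arbitrary, and
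\[
 \rho=e^t,\qquad\gamma=q/\rho<1,\qquad G=\cosh t,\qquad
 u=\sinh(t-\log q)=\tfrac12(\gamma^{-1}-\gamma).
\]

\subsubsection{The upper bound}

\begin{proposition}[A certificate bounds the increments]\label{prop:upper}
If $(G,u)$ has a certificate, then every admissible sequence satisfies
\[
 \norm{x_{k+1}-x_k}\le C_0\rho^kM,\qquad M=\max_{-1\le j\le3}\norm{x_j},
\]
with $C_0$ independent of $k\ge0$, the sequence and the dimension.
\end{proposition}
\begin{proof}
Put $\tilde p_j=\rho^{-j}(p_{j+1}-p_j)$ and
$\tilde r_j=\rho^{-j}(r_{j+1}-r_j)$. Write $\tilde p(z),\tilde r(z)$ for
their formal generating series and $[\,\cdot\,]_j$ for the coefficient of
$z^j$. Summing $D$ around the cycle $l,l+1,\dots,l'+1,l$ gives
\[
 \sum_{l\le i\le j\le l'}\rho^{i+j}\ip{\tilde r_i}{\tilde p_j}\ge0.
\]
Apply this to the interval $[l,l+n-1]\cap[0,N]$, multiply by
$\rho^{1-n-2l}$, and sum over $l\in\Z$. A pair $i\le j<i+n$ occurs for
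$j-n<l\le i$, so its total weight is
$\sum_l\rho^{i+j+1-n-2l}=U_{n-1-(j-i)}(G)$. Let $Q=\sum\lambda_nQ_n$ be the
certificate and put $K=\sum\lambda_nK_n$. We obtain
\begin{equation}\label{eq:hard}
 \sum_{j=0}^N\ip{\tilde p_j}{[K\tilde r]_j}\ge0\qquad(N\ge0).
\end{equation}
Eliminating $x_k$ from \eqref{eq:pr} gives
$(1+\gamma z)^2\tilde r=-(1-\gamma z)^2\tilde p+\ell$, where $\ell$ has
degree at most one and coefficients $O(M)$. Therefore
\[
 K\tilde r=-\Phi\tilde p+\frac{K\ell}{(1+\gamma z)^2},\qquad
 \Phi(z)=K(z)\Bigl(\frac{1-\gamma z}{1+\gamma z}\Bigr)^2 .
\]
The coefficients of $K\ell/(1+\gamma z)^2$ are absolutely summable, so
\eqref{eq:hard} yields
\begin{equation}\label{eq:energy}
 \sum_{j=0}^N\ip{\tilde p_j}{[\Phi\tilde p]_j}
 \le C_1M\max_{j\le N}\norm{\tilde p_j}.
\end{equation}
Let $v(z)=\sum_{j\le N}\tilde p_jz^j$. By Parseval's identity, the left
side is the mean of $\Rea\Phi\,\norm v^2$ over the unit circle. On that
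circle
\[
 \frac{1-\gamma z}{1+\gamma z}=\frac{2\gamma(u-is)}{|1+\gamma z|^2},
 \qquad\text{so}\qquad
 \Rea\Phi=\frac{4\gamma^2Q}{|1+\gamma z|^4}\ge\frac{\gamma^2}4Q .
\]
By the Fej\'er--Riesz theorem~\cite{GS}, a nonnegative trigonometric
polynomial is the squared modulus of a polynomial. Thus
$\gamma^2Q/4=|\sigma(z)|^2$, and $\sigma\ne0$ because $Q(1)>0$. If
$\sigma_*$ is the leading coefficient of $\sigma$, then $\sigma_*\tilde p_N$
is a coefficient of $\sigma v$. Hence the left side of \eqref{eq:energy} is
at least $|\sigma_*|^2\norm{\tilde p_N}^2$.

Applying this at each $N$ where $\norm{\tilde p_N}$ equals its running
maximum gives $\sup_j\norm{\tilde p_j}\le C_1M/|\sigma_*|^2$. As
$\gamma<1$, the relation between the two series gives
$\sup_j\norm{\tilde r_j}=O(M)$. Finally,
$x_{k+1}-x_k=\rho^k(\tilde p_k+\tilde r_k)$.
\end{proof}

\subsubsection{Realization from rest}

\begin{lemma}[Waves]\label{lem:waves}
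A feasible spectrum with $J$ atoms gives an admissible sequence in
$\R^{2J}$ with $\norm{x_k}=\rho^k$ and with $\norm{x_{k+1}-x_k}$ a positive
constant times $\rho^k$. After the spectrum is rescaled,
\begin{equation}\label{eq:DS}
 4D(i,j)=\rho^{i+j}S_{i-j}\qquad(i,j\ge0).
\end{equation}
If $\rho>1$, then $\rho^{-2k}D(k,0)$ and $\rho^{-2k}D(0,k)$ have positive
limits.
\end{lemma}
\begin{proof}
Rescale $\nu$ so that $\nu/(H-2c)=\sum_l\pi_l\delta_{\cos\omega_l}$ has mass
one. Take $x_k=(\sqrt{\pi_l}\,\rho^ke^{ik\omega_l})_l\in\mathbb C^J$. For a
single wave $z^k$ with $z=\rho e^{i\omega}$,
\begin{equation}\label{eq:wave}
 p_k=\frac{(z+q)^2}{4qz}z^k,\qquad r_k=-\frac{(z-q)^2}{4qz}z^k,\qquad
 4p_0\bar r_0=(s+iu)^2 .
\end{equation}
So the sum of waves has $4\ip{p_i}{r_j}=\rho^{i+j}\bar g_{i-j}$, where
$\bar g_n=\sum_l\pi_lg_n(\cos\omega_l)$. The bounded sequence $\bar g_n$
has mean zero and positive mean square in each direction. Its upper limits
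at $+\infty$ and $-\infty$ are therefore positive.

By \eqref{eq:slack}, $S_n+\bar g_n$ solves the homogeneous recurrence, and
its upper limits are positive as well. Consequently
\[
 S_n+\bar g_n=A_+\rho^n+A_-\rho^{-n}\qquad\text{with }A_\pm>0.
\]
For $\rho=1$ the solution is affine, hence a positive constant, and we take
$A_+=A_-$. Note that $A_++A_-=\bar g_0$. Put $\phi_\star=0$ and
$4\phi_k=A_-\rho^{2k}$. Then \eqref{eq:DS} holds,
$4D(\star,k)=A_-\rho^{2k}$ and $4D(k,\star)=A_+\rho^{2k}$. The two limits
are $A_\pm/4$.
\end{proof}

Replacing $x_{-1}$ by $x_0$ changes $(p_0,r_0)$ into
$(p_0+\delta,r_0-\delta)$, where $\delta=q(x_0-x_{-1})/4$, and changes no
other pair. To compensate, we append the scalar sequence
\[
 \xi_{-1}=2\Lambda,\qquad\xi_k=2\Lambda q^k(1-k-kq)\quad(k\ge0),
 \qquad\Lambda>0.
\]
With $\xi_\star=0$ and suprema over $k\in\{\star,1,2,\dots\}$, put
\begin{gather*}
 \Gamma_1=\sup_k\bigl\{-\ip{p_k}\delta-D(k,0)-\Lambda|\xi_k|\bigr\},\qquad
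 \Gamma_2=\sup_k\bigl\{\ip{r_k}\delta-D(0,k)\bigr\},\\
 \Gamma_3=\ip{p_0}{r_0}-\ip{p_0+\delta}{r_0-\delta}.
\end{gather*}

\begin{proposition}[A critically damped coordinate]\label{prop:rest}
Let $(x_k)$ be the sequence of Lemma~\ref{lem:waves}. The sequence
$(x_k,\xi_k)_{k\ge0}$, with its first term repeated at time $-1$, is
admissible if $\Gamma_1+\Gamma_2+\Gamma_3\le\Lambda^2$. This holds for all
large $\Lambda$.
\end{proposition}
\begin{proof}
The splitting \eqref{eq:pr} of $\xi_k$ is $(\Lambda,\Lambda)$ for $k=0$.
For $k\ge1$ it is $(\xi_k,0)$, with $\xi_k<0$. Increase $\phi_0$ by
$\Gamma_1$. Only the inequalities involving the index $0$ change, and their
left sides become
\[
 D(k,0)+\ip{p_k}\delta+\Lambda|\xi_k|+\Gamma_1,\qquad
 D(0,k)-\ip{r_k}\delta+\Lambda^2-\Gamma_1-\Gamma_3 .
\]
Both are nonnegative. Moreover, the $\Gamma_i$ are bounded above
independently of $\Lambda$. Indeed, the inner products are $O(\rho^k)$, and
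for $\rho>1$ both $D(k,0)$ and $D(0,k)$ grow like $\rho^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Theorem~\ref{thm:class}, the left side of \eqref{eq:prescription} is
continuous and tends to $\pm\infty$ as $t\to\pm\infty$. Suppose it equals
$\log q$, for some $q>0$, at two points $t_1<t_2$. The waves at $t_2$ then
contradict Proposition~\ref{prop:upper} at $t_1$. So it is injective, and
hence strictly increasing.

Now take Polyak's $q$, $t=T$ and $x^\star=0$. A trajectory of \eqref{eq:hb}
is admissible and has $M=O(\norm{x_0})$. Also
\[
 (1-q)^2\norm{x_k}\le\alpha\norm{\nabla f(x_k)}
 \le\norm{x_{k+1}-x_k}+\norm{x_k-x_{k-1}}.
\]
So Proposition~\ref{prop:upper} gives the upper bound. Apply
Proposition~\ref{prop:rest} to a spectrum with at most two atoms, adding
zero coordinates if necessary. Lemma~\ref{lem:interp} gives one trajectory
in $\R^5$ whose relative error is at least $\rh^N/\sqrt{1+4\Lambda^2}$ for
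all $N$. At $\rho=\rs$ we have $u=1-1/H$, and Lemma~\ref{lem:spiral}
supplies a feasible spectrum with one atom. Appendix~\ref{app:sqrt5} shows
that $\Lambda=1$ suffices for it, which is \eqref{eq:sqrt5}.
\end{proof}

Since $u_*(1)=\frac12$, the theorem gives $\rh<1$ exactly when
$q<(\sqrt5-1)/2$, that is, when $\kappa<9+4\sqrt5$.

\section{Conclusion}

A certificate and a feasible spectrum at the same parameters determine the
worst case up to constants, so the proof needs no general duality theorem.
For Polyak's tuning such a pair always exists, and linear recurrences
verify its infinitely many constraints.

Two questions are left open. Proposition~\ref{prop:upper} uses only cycles
of consecutive iterates: for which other methods do these cycles determine
the rate? And can the dimension five be lowered in the two-frequency
regimes?

\appendix
\section{The four families}\label{app:class}

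All decimals used as bounds are exact rational numbers. Primes denote
derivatives in $c$, and $I=[\frac18,\frac38]$.

\subsection{Identities for certificates and slacks}

For $0<u<1$ put
\[
 b=1-u,\qquad A_0=(c+b)(c^2+u^2c/b-1),\qquad\chi=c^2-uc+1/b-2 .
\]
Expansion gives $A=A_0+(1/b-H)g$, $B=s^2(c+b)(1+u-c)$ and
$B+(1+b)A_0=(c+b)^2\chi$. So the polynomial \eqref{eq:Q} is
\begin{equation}\label{eq:split}
 Q=(c+b)^2\chi+(w-1-b)A_0+w(1/b-H)g+\lambda C .
\end{equation}
At $c=-b$ we have $g=2ub>0$ and $C=-Rg\le0$. Therefore
\begin{equation}\label{eq:b}
 Q(-b)\ge0,\quad w>0,\quad\lambda\ge0\qquad\Longrightarrow\qquad
 b\le1/H\le\tfrac12 .
\end{equation}

Next, fix a real $x$ and put
\[
 a_1=H+2x,\quad a_0=-2-2Hx,\quad
 \tau_1=a_1^2+a_0-1=R(x),\quad\tau_0=a_1(2+a_0).
\]
Combining three consecutive cases of \eqref{eq:slack} with weights
$1,-2x,1$ gives
\begin{equation}\label{eq:rec4}
 S_{n+2}+S_{n-2}=a_1(S_{n+1}+S_{n-1})+a_0S_n+\epsilon_n,\qquad
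 \epsilon_n=\int2(c-x)g_n\,d\nu .
\end{equation}
Combining three cases of \eqref{eq:rec4} with weights $1,a_1,1$ gives
\begin{equation}\label{eq:rec6}
 S_{n+3}+S_{n-3}=\tau_1(S_{n+1}+S_{n-1})+\tau_0S_n+\eta_n,\qquad
 \eta_n=\epsilon_{n+1}+a_1\epsilon_n+\epsilon_{n-1}.
\end{equation}
An atom at $x$ contributes nothing to $\epsilon_n$ or $\eta_n$.

\subsection{The spiral}

\begin{lemma}[The spiral]\label{lem:spiral}
Let $G=\cosh t$, $u=1-1/H$ and $c=\cos\omega=-1/H$. The measure
$(H-2c)\delta_c$ is a feasible spectrum. Its slacks are $S_n=(g/G)E_{n-1}$,
where $g=g(c)=u/G$ and $E_n=\cosh nt+2G^2\cos n\omega$. Moreover,
\begin{equation}\label{eq:En}
 E_n\ge\tfrac58(\cosh nt-1)\qquad(|n|\ge3).
\end{equation}
The pair $(G,u)$ is extremal for $G_1\le G\le G_W$.
\end{lemma}
\begin{proof}
Here $A(c)=0$, that is, $g_1=-Hg$. Hence $g_n=-Hg\cos(n-1)\omega$, since
both sides agree at $n=0,1$. Together with $E_{\pm1}=E_{\pm2}=0$, this
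gives the formula for $S_n$. As $E_0>0$, feasibility follows from
\eqref{eq:En}.

Write $\omega=2\pi/3-\vartheta$ with $0\le\vartheta<\pi/6$. Then
$\cos3\omega\ge0$, which settles $n=3$. Further,
$\frac{\sqrt3}2\vartheta\le\cos\omega+\frac12=(G-1)/H$. In each residue
class of $n>0$ modulo three,
$\cos n\omega\ge-\frac12-\frac{\sqrt3}2n\vartheta$. Thus
\[
 E_n\ge\cosh nt-G^2-nG(G-1)\ge\cosh nt-1-(n+2)G(G-1).
\]
The Taylor coefficients of $T_n$ at $1$ are positive and begin with $1$,
$n^2$, $n^2(n^2-1)/6$. So $\cosh nt-1\ge n^2G(G-1)$ for $n\ge3$. For
$n\ge4$ we have $n+2\le\frac38n^2$, and \eqref{eq:En} follows.

Take $w=1+1/H$ and $\lambda=0$, so that $Q=(c+b)^2\chi$. The discriminant
of $\chi$ is nonpositive when $(H-1)^2\le4H^2(H-2)$, which means
$G\ge G_1$. The condition $w\ge G$ means $G\le G_W$.
\end{proof}

\subsection{The single-frequency family}

\begin{proposition}\label{prop:p1}
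The branch $u_1$ exists and is extremal for $G\ge G_W$, with one atom.
\end{proposition}
\begin{proof}
Take $w=G$ and $\lambda=0$, so that
\[
 Q=\tfrac12Q_3=2us^2(G+c)-(2G^2+Gc-s^2)g .
\]
Its minimum on $[-1,1]$ increases strictly with $u$. It is negative at
$u=0$ and positive at $u=1$. Choose the $u$ at which it vanishes, and let
$x\in(-1,1)$ be a zero. Then $Q$ is a certificate, $g(x)>0$, and $b\le1/H$
by \eqref{eq:b}.

We claim that $-1/H\le x\le0$. If $x<-b$, then $\chi(x)>0$ and $A_0(x)>0$.
Since $G\ge1+1/H\ge1+b$, formula \eqref{eq:split} gives $Q(x)>0$, a
contradiction. For the other bound, $Q(x)=0$ reads
$(2us^2-Gg)(G+x)=(G^2-s^2)g$, so $2us^2>Gg$ at $x$. Then
$0\le Q(-x)-Q(x)=-2x(2us^2-Gg)$ gives $x\le0$.

Let $\nu=\delta_x$. Then $S_1=g(x)>0$ and $S_3=0$. Also $a_1\ge H-2/H\ge2$
and $-2\le a_0\le0$, so $\tau_1\ge1$ and $\tau_0\ge0$. The cases $n=1,2,0$
of \eqref{eq:rec4} give
\[
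 S_2=-a_0S_1/a_1\in[0,S_1],\qquad S_4=a_1S_1+a_0S_2\ge0,\qquad
 S_{-2}=a_1S_1-S_2\ge S_2 .
\]
Put $F_n=S_{n+4}-S_n$, so that $F_{-2}\le0=F_{-1}\le F_0$. By
\eqref{eq:rec6}, $F_{n-1}\ge F_{n-3}$ whenever $S_{n-1},S_n,S_{n+1}\ge0$.
Induction in both directions gives $F_n\ge0$ for $n\ge-1$, $F_n\le0$ for
$n\le-1$, and $S_n\ge0$ for all $n$.

If $Q$ had a second zero $x'\in(-1,1)$, or a fourfold zero $x'=x$, then
$Q=(c-x)^2(c-x')^2$ and $Q(1)Q(-1)\le1$. But $G>1.36$ and $u>0.63$ give
$Q(1)Q(-1)=G^2u^4(H^2-1)>1$. So $x$ is unique and $Q''(x)>0$. Uniqueness
makes $(u,x)$ continuous in $G$. The system $Q=Q'=0$ has Jacobian
$Q''\partial_uQ\ne0$, so $(u,x)$ is analytic. Our bounds give
$(u,x)\to(1,0)$ as $G\to\infty$. No other branch has this limit, because
$Q/G^2\to-2g$ and the system $g=g'=0$ is nonsingular there.
\end{proof}

\subsection{Feasibility with two frequencies}

Near $G=1$ the slacks resemble those of a three-cycle: one residue class
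modulo three is large and the other two are small. In \eqref{eq:rec6} the
large class outweighs the oscillation caused by the second atom.

\begin{lemma}[Three slacks suffice]\label{lem:two}
Let $2\le H\le2.07$, $0.49\le u\le0.52$, $-\frac58\le x\le0$, $y\in I$ and
$m\ge0$. If $\nu=\delta_x+m\delta_y$ has $S_2=S_3=0\le S_5$, then $\nu$ is
a feasible spectrum. Moreover, $2x\ge1-H$ and $R(x)\le0.22$.
\end{lemma}
\begin{proof}
Since $g>0$ at both atoms, we may rescale so that $S_1=1$. On $I$ we have
$g_1=cg-2us^2<0$ and
\[
 g_1-g_2=(1-c)\bigl[(1+2c)g-2u(1+c)(1-2c)\bigr]>0 .
\]
Indeed, the first term in brackets is concave and exceeds $0.89$ at both
ends of $I$, while the second is below $0.88$. Put
$Y=2y\in[\frac14,\frac34]$, and note that $a_1+Y\ge1$. The sequence
$\eta_n=(a_1+Y)\epsilon_n$ is a nonnegative multiple of $g_n(y)$. The case
$n=2$ of \eqref{eq:rec6} gives $\eta_2=S_5-\tau_1$. Hence
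\begin{equation}\label{eq:eta}
 -\tau_1\le\eta_2\le\eta_1\le0 .
\end{equation}

\emph{The coefficients.} The case $n=1$ of \eqref{eq:rec4} gives
$a_0=-\epsilon_1$. So $0\le a_0\le-\eta_1\le\tau_1=a_1^2+a_0-1$. It follows
that $1\le a_1\le H-2/H<1.105$, or $1-H\le2x\le-2/H$. Then $|2x+G|<0.07$
and $\tau_1=R(x)\le0.22$. Also
\[
 \tau_0-2=2(a_1-1)+a_1a_0\ge\frac{2\tau_1}{a_1+1}\ge0.95\,\tau_1 .
\]
Call $n$ \emph{good} if $S_{n-1},S_n,S_{n+1}$ are nonnegative and one of
them is at least $0.8$. For good $n$, \eqref{eq:rec6} gives
\begin{equation}\label{eq:gain}
 \Theta_n:=S_{n+3}-2S_n+S_{n-3}\ge\tfrac34\tau_1+\eta_n .
\end{equation}

\emph{The induction step.} The sequence $\eta_n$ is a sinusoid of frequency
$\omega=\arccos y$. By \eqref{eq:eta}, its squared amplitude is
\[
 \frac{\eta_1^2-Y\eta_1\eta_2+\eta_2^2}{\sin^2\omega}
 \le\frac{(2-Y)\tau_1^2}{\sin^2\omega}=\frac{\tau_1^2}{\cos^2(\omega/2)} .
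\]
Therefore
\[
 |\eta_n+\eta_{n+3}|\le\frac{2\tau_1|\cos(3\omega/2)|}{\cos(\omega/2)}
 =2(1-Y)\tau_1\le\tfrac32\tau_1 .
\]
Put $F_n=S_{n+6}-S_n$. If $n$ and $n+3$ are good, then
\begin{equation}\label{eq:step}
 F_n-F_{n-3}=\Theta_n+\Theta_{n+3}\ge0 .
\end{equation}

\emph{The initial values.} From \eqref{eq:eta} and
$\eta_{n+1}+\eta_{n-1}=Y\eta_n$ we get
\[
 \eta_0\ge0,\qquad\eta_{-1}\ge0,\qquad\eta_3\ge-\tfrac34\tau_1,\qquad
 \eta_4\ge(1-Y^2)|\eta_2| .
\]
By \eqref{eq:rec4}, $S_4=a_1+\epsilon_2\ge1-|\eta_2|/(1+Y)>0.8$ and
$S_{-2}=a_1+\epsilon_0\ge S_4$. So $-1,\dots,4$ are good. By
\eqref{eq:gain}, the slacks $S_{-4}=\Theta_{-1}$, $S_{-3}=\Theta_0$ and
$S_6=\Theta_3$ are nonnegative. Moreover,
\[
 F_1=\Theta_4+2(S_4-1)\ge\tfrac34\tau_1
 -\Bigl(\frac2{1+Y}+Y^2-1\Bigr)|\eta_2|\ge0,
\]
because the bracket is convex in $Y$ and below $\frac34$ at $Y=\frac14$ and
$Y=\frac34$. Thus $F_{-1},F_0,F_1\ge0$ and $F_{-2},F_{-3},F_{-4}\le0$.

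Now apply \eqref{eq:step} for $n=2,3,\dots$ and for $n=-2,-3,\dots$. Each
new slack is at least the slack six places closer to the origin. So it is
nonnegative, and it is at least $0.8$ if its index is $1$ modulo three. The
indices needed for the next step are therefore good.
\end{proof}

\subsection{The explicit two-frequency family}

\begin{proposition}\label{prop:p2}
Let $1\le G\le G_1$ and $u=u_2(G)$. Then $\frac12\le u<0.52$, and some
certificate $B+wA$ is the square of a quadratic $h$. The roots of $h$ carry
a nonzero positive measure with $S_2=S_3=0$, unique up to scaling. Its
slack $S_5$ has the sign of $G-G_a$, where $1<G_a<1.025$. For $G\ge G_a$
the pair $(G,u)$ is extremal.
\end{proposition}
\begin{proof}
We work on the slightly larger range $0.257\le\Delta\le2-\sqrt3$, where
$0.437\le\theta\le0.44$. Note that $\Delta^2=\theta^2+2\theta-1$ and
$2H=\Delta+1/\Delta$. Put
\[
 h=c^2+h_1c+h_0-1,\qquad h_1=\theta u,\qquad h_0=u^2(1+1/\theta),\qquad
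 w=2(1+\theta)u=2\theta^2/\Delta .
\]
The monic quartics $h^2$ and $B+wA$ are equal if they have the same
coefficients of $c^3$ and $c^2$ and the same values at $\pm1$. These
conditions are
\[
 2h_1=w-2u,\qquad h_1^2+2h_0=u^2+w(H-2u),\qquad
 (h_0\pm h_1)^2=wu^2(H\pm1).
\]
The first is clear. The last follows from $2h_0h_1=wu^2$ and
$h_1/h_0=\Delta$. Substituting $wH=(h_0^2+h_1^2)/u^2$ turns the second into
$u^2[(\theta+2)^2-\theta^{-2}]=\theta^2$, which is \eqref{eq:theta}. Since
$w>1.4>G$, we have a certificate.

Logarithmic differentiation shows that $u$ decreases with $\Delta$, because
$2\Delta^2<\theta(1+\theta)$. Its value at $\Delta=0.257$ is below $0.52$,
and $u\ge\frac12$ by \eqref{eq:b}. These bounds give
$h(\frac18)<0<h(\frac38)$. So the roots satisfy $y\in I$ and
$x=-h_1-y\in[-\frac58,0]$.

For $\nu=\delta_x+m\delta_y$ we have $\int(B+wA)\,d\nu=0$. Hence
$S_2=S_3=0$ holds exactly when $m=-B(x)/B(y)$. This mass is nonnegative if
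$x\le-b$, that is, if
\[
 h(-b)=u\bigl(\theta(1+\theta)/\Delta-2-\theta\bigr)\le0 .
\]
This expression is negative at $\Delta=2-\sqrt3$ and positive at
$\Delta=0.257$. Where it vanishes, $Q(-b)=Q'(-b)=0$, and \eqref{eq:split}
forces $1/b=H$ and $w=1+b$. Then $\chi$ is a square, so $G=G_1$. Thus
$m\ge0$ for $G\le G_1$.

It remains to compute $S_5$. Put $J_n=\int g_n\,d\nu$, rescaled so that
$J_0=1$. By \eqref{eq:slack}, $J_1=-H$, $J_2=1$ and $S_5=HJ_3+J_4$. At the
roots of $h$, the quantity $\psi=g/u^2=\theta c/u+1/\theta$ satisfies
\[
 \psi^2+(\theta^2-2/\theta)\psi+2/\theta^2-4\theta-4=0,\qquad
 B=u^4\theta^{-2}(\psi+1)\bigl(\theta(\theta+2)\psi-2\bigr).
\]
Write $E=1-\theta-\theta^2>0$. The equation $\int B\,d\nu=0$ says that
$\psi$ has mean $4E/(\theta(2-\theta^2))$. Therefore
\[
 J_{-1}=J_1+4u\int s^2\,d\nu=-H+4u+u\theta(2-\theta^2)/E .
\]
Since $h$ vanishes on the support,
$J_{n+2}+J_{n-2}+2h_1(J_{n+1}+J_{n-1})+(4h_0-2)J_n=0$. The cases $n=1,2$
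give
\begin{align*}
 J_3&=(4h_0-2)H-4h_1-J_{-1}
 =\frac{\theta(7\theta^5+23\theta^4+2\theta^3-23\theta^2+3\theta+2)}{2\Delta^3E},\\
 S_5&=(H-2h_1)J_3+2h_1H+1-4h_0
 =\frac{(1-\Delta^2)\,\mathcal N(\theta)}{4\Delta^4E}.
\end{align*}
On $[0.437,0.44]$ the positive terms of $d\mathcal N/d\theta$ sum to less
than $22$, and the negative terms to less than $-23$. Also
$\mathcal N(0.438)>0>\mathcal N(0.439)$. So $G_a$ is well defined, and
these two values of $\theta$ give $1<G_a<1.025$. As $\theta$ decreases with
$G$, $S_5$ has the sign of $G-G_a$. Lemma~\ref{lem:two} gives feasibility
for $G_a\le G\le G_1$.
\end{proof}

\subsection{The central family}

One box contains the whole branch.

\begin{lemma}[A priori bounds]\label{lem:box}
Let $2\le H\le2.05$, and let a solution of \eqref{eq:contact} satisfy
\begin{equation}\label{eq:box}
 0.49\le u\le0.52,\qquad-0.55\le x\le-0.45,\qquad
 \tfrac18\le y\le\tfrac38,\qquad0\le\lambda\le\tfrac1{20}.
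\end{equation}
Then $\nu=\delta_x+m\delta_y$ is a feasible spectrum, and $Q$ is a
certificate whose only zeros are $x$ and $y$. All inequalities in
\eqref{eq:box} are strict, except possibly $\lambda\ge0$. The Jacobian of
\eqref{eq:contact} is nonsingular.
\end{lemma}
\begin{proof}
\emph{The spectrum.} On $I$ we have $B\ge1-c^2-(u-c)^2>0.825$ and
$0.58<g<0.75$. Hence, on $I$,
\[
 P>0.9,\qquad R\ge\tfrac{25}{16},\qquad C>1.4,\qquad A<0 .
\]
At $x$ we have $g>0.42$ and $B<0.13$, so $P(x)<0$. Thus
$m=-C(x)/C(y)\ge0$. The integrals of $Q,A,C$ against $\nu$ vanish, and so
does that of $B$. This gives $S_2=S_3=S_5=0$ and $B(x)\le0$. By
Lemma~\ref{lem:two}, $\nu$ is feasible, $R(x)\le0.22$, and
\[
 -0.525\le\tfrac12-G\le x\le-b\le-0.48 .
\]

\emph{The certificate.} From $P=2c^4-4uc^3+(2u^2-3)c^2+4uc+1-u^2$ we get
\[
 C''''/24=120c^2+20(H-4u)c+2(H-2u)^2-18>-18,
\]
since $|H-4u|<0.1$ and $H-2u>0.9$. So $Q''''/24\ge1-18\lambda\ge\frac1{10}$.
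The remainder formula of Hermite interpolation at $x,x,y,y$ now gives
\[
 Q(c)\ge\tfrac1{10}(c-x)^2(c-y)^2 .
\]
In particular $Q''(x),Q''(y)>0$. The equation $Q(y)=0$ gives
$w\ge B(y)/|A(y)|>0$. By \eqref{eq:b}, $1/b\ge H$ and $u\ge\frac12$. On $I$
it follows that
\[
 0<-A\le-A_0\le(c+\tfrac12)(1-c^2-\tfrac c2)
 \le\tfrac12+\tfrac34c-c^2<0.65 .
\]
Thus $w>1.2>G+(H^3-3H)\lambda$, and \eqref{eq:cone} holds.
Lemma~\ref{lem:compare} and Proposition~\ref{prop:p2} give
$u\le u_2(G)<0.52$.

\emph{The contact at $x$.} There $0.45<g\le2ub$ and $-0.1<B\le0$. Hence
\[
 \Bigl(\frac Ag\Bigr)'=\Bigl(\frac{A_0}g\Bigr)'=\frac{4u^3x}{g^2}-1\le-2,
 \qquad
 \Bigl(\frac Bg\Bigr)'=2u-2x+\frac{2u^3(g+2x^2)}{g^2}<4 .
\]
Also $R'(x)=4(2x+G)\ge-0.1$ and $-2\le P/g<0$, so
\[
 (C/g)'=R'P/g+2R(B/g)'\le0.2+1.76<2 .
\]
Divide \eqref{eq:split} by $g$ and differentiate at $x$. The left side
gives zero. The term $(c+b)^2\chi/g$ has nonpositive derivative, since
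$x\le-b$. The bounds above then force
\begin{equation}\label{eq:w}
 w-1-b\le\lambda .
\end{equation}

\emph{The contact at $y$.} On $I$ we have $\chi\ge-\frac1{16}$ and
$(c+b)^2\le R/4$. By \eqref{eq:split} and \eqref{eq:w},
\[
 0=Q(y)\ge-R/64+\lambda(0.9R-0.65)\ge R\,(0.48\lambda-1/64).
\]
So $\lambda<\frac1{20}$.

To exclude $y=\frac18$, put
$\mathcal L[F]=F(\frac18)-\frac18F'(\frac18)$. At $\frac18$ we have
$\chi\ge-\frac3{64}$, $\chi'\le-\frac14$, $R'\le3.2R$ and $P'<1.4$. With
$l=b+\frac18\le\frac58$, these give
\begin{gather*}
 \mathcal L[(c+b)^2\chi]\ge l(3-4l)/256>0,\qquad\mathcal L[g]>0,\qquad
 \mathcal L[C]\ge R(0.6P-P'/8)>0.57,\\
 \mathcal L[A_0]=-b-(b+u^2/b)/64-1/256\in(-0.53,0).
\end{gather*}
By \eqref{eq:split} and \eqref{eq:w}, $\mathcal L[Q]>0$. So $\frac18$ is not
a double zero of $Q$.

At $\frac38$ we have $B'/B\ge-\frac{48}{55}+\frac14>-\frac58$. Next,
$P'>-0.3$ and $R'>0$ give $C'/C>-\frac13$. Finally,
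$A'=3c^2+2(H-2u)c+u^2-1>0.41>\frac58|A|$. Hence $Q'+\frac58Q>0$ there, and
$y\ne\frac38$.

\emph{The Jacobian.} Let $(\dot u,\dot x,\dot y,\dot m,\dot w,\dot\lambda)$
lie in its kernel, and put $V=\dot wA+\dot\lambda C$. The equations $Q=0$
give $\dot u\,\partial_uQ+V=0$ at $x$ and $y$. Since $\int V\,d\nu=0$ and
$\partial_uQ>0$, we get $\dot u=0$ and $V(x)=V(y)=0$. The equations $Q'=0$
give $V'(x)=-Q''(x)\dot x$ and $V'(y)=-Q''(y)\dot y$. The first two
equations, combined with weights $\dot w,\dot\lambda$, give
\[
 0=V'(x)\dot x+mV'(y)\dot y=-Q''(x)\dot x^2-mQ''(y)\dot y^2 .
\]
So $\dot x=0$ and $V'(x)=0$. Now $V(y)=0$ says that
$\dot w=\varrho\dot\lambda$, where $\varrho=C(y)/|A(y)|>2$. Hence
\[
 0=(V/g)'(x)=\dot\lambda\,[\varrho(A/g)'+(C/g)'](x),
\]
and the bracket is negative. Thus $\dot\lambda=\dot w=0$. Then $\dot y=0$,
and $\dot mA(y)=0$ gives $\dot m=0$.
\end{proof}

\begin{proposition}\label{prop:p5}
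The branch $u_5$ exists, is unique, and is extremal for $1\le G\le G_a$.
\end{proposition}
\begin{proof}
Let $G=1$, $u=\frac12$, $x=-\frac12$ and $m=0$. The first two equations of
\eqref{eq:contact} hold. By \eqref{eq:split}, $Q'(x)=0$ forces $w=\frac32$,
and then
\[
 Q=(c+\tfrac12)^2\bigl[4\lambda P-c(\tfrac12-c)\bigr].
\]
Let $4\lambda$ be the maximum of $c(\frac12-c)/P$ on $I$, attained at $y$.
Since $P>0.9$, we have $0<\lambda<\frac1{20}$. The logarithmic derivative
of $c(\frac12-c)$ is $\frac{16}3$ at $\frac18$ and $-\frac{16}3$ at
$\frac38$. The bounds on $P'$ above thus show that $y$ is interior, so
\eqref{eq:contact} holds. By Lemma~\ref{lem:box}, any other starting
solution in the box has $Q\ge0$ with just one zero in $I$. It therefore has
the same $\lambda$ and $y$.

Now increase $G$. The unknowns $m$ and $w$ are continuous functions of the
others on the compact box \eqref{eq:box}. By Lemma~\ref{lem:box} and the
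analytic implicit function theorem, the solution continues uniquely inside
the box until $\lambda=0$ or $H=2.05$. Suppose that $\lambda=0$. Then both
$Q$ and the certificate $h^2$ of Proposition~\ref{prop:p2} use only $Q_2$
and $Q_3$. Lemma~\ref{lem:compare}, applied in both directions, gives
$u=u_2(G)$. Hence $\int h^2\,d\nu=0$, and $\nu$ is the measure of that
proposition. Since $S_5=0$, we get $G=G_a$. So the branch reaches $G_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Lemma~\ref{lem:spiral} and Propositions~\ref{prop:p1}, \ref{prop:p2}
and~\ref{prop:p5} give a continuous extremal value in $[\frac12,1)$ on each
of the four closed intervals. By Lemma~\ref{lem:compare}, the values agree
at common endpoints.
\end{proof}

\subsection{Agreement with the original prescription}

A spectrum of~\cite{PT}, multiplied by $H-2c$, has slacks
$S_n=\upsilon_n+U_{n-1}(G)\ell_1$ for $n\ge1$, in the notation used there.
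The dual polynomial of that paper is $2\sum w_nQ_n/U_{n-1}(G)$. Its contact
systems $P_1$ and $P_5$ are therefore those of Theorem~\ref{thm:class}, with
the same starting data ($y\approx0.2319$ and $\lambda\approx0.0147$ for
$P_5$). By Lemmas~\ref{lem:compare} and~\ref{lem:waves}, $u_*(G)$ is the
largest feasible $u$, which is written $\sinh V(t)$ there.

The substitution $\zeta=1+\theta+\Delta$ gives
$\Delta=(\zeta^2-2)/(2\zeta)$ and $1+\theta=(\zeta^2+2)/(2\zeta)$. It turns
\eqref{eq:theta} into the parametrization of $P_2$,
\[
 G=\frac{\zeta^4+4}{8\zeta(\zeta^2-2)},\qquad
 u=\frac{(\zeta^2-2\zeta+2)^2}{\zeta^4-4}.
\]
The two polynomials of degree twelve that describe $G_a$ in~\cite{PT} are
$N_{12}(\zeta)=64\zeta^6\mathcal N(\theta)$ and
$H_a(G)=\frac1{16}\mathcal M(\Delta^2)\mathcal M(\Delta^{-2})$. Here
$\mathcal M(\Delta^2)=\mathcal N(\theta)\mathcal N(-2-\theta)$, that is,
\[
 \mathcal M(X)=625X^6+1151X^5-2350X^4-5777X^3-4541X^2-3308X+248 .
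\]
Its sign change on $[0.068047,0.0680484]$ places $G_a$ in
$(1.02358,1.02359)$.

\section{The constant in dimension three}\label{app:sqrt5}

Let $\rho=\rs$, and let $x_k=z^k$ be the spiral of Lemma~\ref{lem:spiral},
so that $c=u-1=-1/H$. We show that $\Gamma_1+\Gamma_2+\Gamma_3\le1$ for
$\Lambda=1$. The index $\star$ contributes nonpositive terms to both
suprema.

By \eqref{eq:wave} and $2c=\gamma^{-1}-\gamma-2$, we have
$|p_0|=(\gamma^{-1}-1)/2$ and $|r_0|=(1+\gamma)/2$. Also
$|\delta|=\gamma|z-1|/4$, and $u\ge\frac12$ gives $\gamma(1+\gamma)\le1$.
Thus
\begin{equation}\label{eq:CS}
 |\ip{p_k}\delta|\le\tfrac18(1-\gamma)|z-1|\rho^k,\qquad
 |\ip{r_k}\delta|\le\tfrac18|z-1|\rho^k .
\end{equation}
Next, $-2\Rea z=2\rho^2/(1+\rho^2)\ge\min(\rho^2,1)\ge q^2$, so
$|z+q^2|\le\rho$. The identity $4\ip pr=|p+r|^2-|p-r|^2$ and the bound
$g=2u(1-u)\le\frac12$ give
\[
 \Gamma_3=\frac14\Bigl(g-1+\frac{|z+q^2|^2}{4q^2}\Bigr)
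 \le\frac{\gamma^{-2}-2}{16}.
\]
Since $u<1$, we have $\gamma^{-2}<6$. If $\rho\le1$, each $\Gamma_i$ is
therefore at most $\frac14$.

Let $\rho>1$. From $q<1$ we get $\sinh t+1/H<1$. The left side increases
with $t$ and exceeds $1$ at $\rho=\sqrt3$. So $\rho<\sqrt3$, $H<4/\sqrt3$,
$u<1/\sqrt3$ and $\gamma>1/\sqrt3$. Consequently
\[
 \Gamma_3\le\tfrac1{16},\qquad|z-1|=\sqrt{\rho(H+2/H)}<1.8\sqrt\rho,\qquad
 \frac{5g}{64G}=\frac{5(2G-1)}{128G^3}>0.033 .
\]
The right sides of \eqref{eq:CS} are at most $0.13\rho^k$ and
$0.225\rho^{k+1/2}$, respectively. By \eqref{eq:DS} and \eqref{eq:En},
\[
 D(0,k)\ge\frac{0.033}\rho(\rho^{k+1}-1)^2\quad(k\ge2),\qquad
 D(k,0)\ge0.033\rho(\rho^{k-1}-1)^2\quad(k\ge4).
\]

In $\Gamma_2$, the term $k=1$ is at most $0.225\cdot3^{3/4}<0.52$. For
$k\ge2$ put $X=(\rho^{k+1}-1)/\sqrt\rho$. The term is at most
$0.225(1+X)-0.033X^2<0.61$.

In $\Gamma_1$, the bounds $q>\rho/\sqrt3>\frac12$ give
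$|\xi_k|\ge(3k-2)3^{-k/2}\rho^k$. The coefficient is log-concave in $k$ and
exceeds $0.13$ at $k=1$ and $k=9$. So the terms with $1\le k\le9$ are
negative. For $k\ge10$ put $X=\rho^{k-1}-1$. The term is at most
$\rho\,[0.13(1+X)-0.033X^2]$. The bracket is below $0.26$, and it is
negative for $X\ge5$. A positive term thus requires $\rho^9<6$, hence
$\rho<1.23$, and is below $0.32$.

Altogether $\Gamma_1+\Gamma_2+\Gamma_3\le0.32+0.61+0.0625<1$. This
completes the proof of \eqref{eq:sqrt5}.\qed

\end{document}
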